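\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\def\qed{\hspace*{\fill} $\Box$\par\medskip}
\newcommand{\BB}{\mathbf{BB}}
\newcommand{\bb}{\mathrm{bb}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\Int}{\mathrm{Int}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\uh}{{\upharpoonright}}

\begin{document}

\title{Joint Compression Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compression function, in the sense of Fenner and Fortnow, is a program that turns every string into a program printing that string. We ask how large a compression function must be to compress several given strings, and what laws this size obeys.

To each string and attainable target length we attach an interval on the scale of $\bb$, the inverse busy beaver function. For a bounded number of strings of length at most $n$, the least size $m$ of a suitable compression function is the length of the union of the intervals, up to an error of $O(\log m+\log\bb(n))$. At this precision the valid linear inequalities are exactly those for sizes of unions of finite sets.

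The term $\log\bb(n)$ cannot be reduced. With error $O(\log m)+o(\log\bb(n))$, submodularity fails for three strings, and the only linear inequalities valid for sets of every bounded size are those implied by monotonicity and subadditivity. In fact, for fixed $k$, every monotone subadditive set function on $k$ indices with maximum $m$ is realized to within $O(m/r+\log m)$ by $k$ sets of at most $r$ strings each.
\end{abstract}

\section{Introduction}

Suppose one compression program does well on a file $x$ and another does well on a file $y$. We can do well on both by packing the two programs together and keeping the shorter output. Can we get by with less code? How does the size of the smallest compressor for a collection of files depend on the collection?

Fenner and Fortnow~\cite{FF} provide a setting for this question. Fix a universal machine $U$, and call a program $q$ a \emph{compression function} if $U(q(x))=x$ for every string $x$. They show that $m+O(1)$ bits of code suffice to compress optimally every string of Kolmogorov complexity $C(x)\le m$. They also find, for $n\ge m$, a string of length $n$ and complexity at most $m+O(\log n)$ that no compression function of size $m-O(\log n)$ shortens.

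Their compressor stores nothing but a time bound, and of two time bounds we need only keep the larger. So merging compressors looks free, and up to $O(\log n)$ bits it is. But a compressor also sees its input, and the length of a long input is a large number that it gets for nothing. It pays only to get from that number to the time bound. Strings of very different lengths can make it pay for different things.

Our first result identifies the cost. Each string calls for a stretch of the bits of Chaitin's $\Omega$, and a collection calls for the union of its stretches. The error in this formula depends on the lengths only through the logarithm of the inverse busy beaver function.

One might take so small a term for an artifact of the proof. Our second result shows that it is needed, and that without it no linear law survives beyond the two obvious ones: more strings cost more, and two compressors can be packed together. Neither regime resembles Kolmogorov complexity, whose linear inequalities are those of Shannon entropy~\cite{HRSV}.

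The closest work on merging total programs is by Shen~\cite{Shen}. Answering a question of Milovanov, he shows that exceeding all total computable functions of complexity at most $m$ takes complexity $2^{m+O(1)}$ if we must do so everywhere, and $m+O(1)$ if only eventually. We study the cost of meeting finitely many prescribed demands, and how the costs of different subsets are related. Measuring decompression time on the busy beaver scale comes from work on logical depth~\cite{AF,ABST}. B\'edard~\cite{Bedard} studies the depth of pairs, using $\Omega$ as a clock.

\subsection{Main Results}

A \emph{task} is a pair $(x,\ell)$ with $\ell\ge C(x)$. A compression function $q$ \emph{solves} it if $|q(x)|\le\ell$. Taking $\ell=C(x)$ asks for optimal compression. A task with $\ell=|x|-1$ is a \emph{shortening task}. For a finite set $X$ of tasks, let $\CC(X)$ be the least size of a compression function that solves them all. Throughout, compression functions must be correct on strings of every length, and their running time is unrestricted.

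Let $t(x,\ell)$ be the least running time of a program of length at most $\ell$ that prints $x$, and let $\bb$ be the inverse busy beaver function. The \emph{interval} of a task is the possibly empty set of integers
\[ \Int(x,\ell)=\{\,i : \bb(|x|)<i\le \bb(t(x,\ell))\,\}. \]

\begin{theorem}\label{formula}
For every set $X$ of $r\ge1$ tasks whose strings have length at most $n$,
\[ \CC(X)=\Bigl|\bigcup_{(x,\ell)\in X}\Int(x,\ell)\Bigr|\pm O\bigl(r\log(\CC(X)+\bb(n))\bigr). \]
\end{theorem}

Since $\bb(n)\le\log n+O(1)$, the left endpoints are invisible at the precision of~\cite{FF}. When the intervals are disjoint, packing compressors together is the best we can do.

\begin{corollary}\label{merge}
Fix $r$. For every large $m$ there are $r$ strings, each with $C(x)<|x|$, such that
\begin{enumerate}
\item each is compressed optimally by some compression function of size at most $m+O(\log m)$, and
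\item every compression function that shortens all of them has size at least $rm-O(\log m)$.
\end{enumerate}
\end{corollary}

For $r\ge2$ some of these strings are enormously long, as Theorem~\ref{formula} says they must be.

Sizes of unions are submodular. The next theorem shows that $\CC$ is not, so the $\log\bb(n)$ in the error of Theorem~\ref{formula} cannot be replaced by $o(\log\bb(n))$, even for three tasks.

\begin{theorem}\label{three}
For every large $m$ there are strings $x,y,z$ of length at most $n$, where $\log\bb(n)=O(m)$, such that for their shortening tasks
\begin{enumerate}
\item $\CC(x)$, $\CC(y)$, $\CC(z)$, $\CC(x,y)$ and $\CC(y,z)$ are all $m\pm O(\log m)$, and
\item $\CC(x,z)$ and $\CC(x,y,z)$ are both $2m\pm O(\log m)$.
\end{enumerate}
\end{theorem}

With small sets in place of single strings we can get much more. Write $[k]=\{1,\dots,k\}$ and $X_I=\bigcup_{i\in I}X_i$. A function $f$ from subsets of $[k]$ to natural numbers is \emph{monotone subadditive} if $f(\emptyset)=0$ and $f(I)\le f(I\cup J)\le f(I)+f(J)$ for all $I,J$.

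\begin{theorem}\label{universal}
Fix $k$. Let $f$ be monotone subadditive on subsets of $[k]$, let $m=f([k])$, and let $r\ge1$. There are sets $X_1,\dots,X_k$ of at most $r$ shortening tasks each such that
\begin{enumerate}
\item $\CC(X_I)=f(I)\pm O(m/r+\log m)$ for all nonempty $I\subseteq[k]$, and
\item $\log\bb(|x|)=O(m)$ for every string $x$ involved.
\end{enumerate}
The constants depend only on $k$ and $U$.
\end{theorem}

Section~\ref{proofs} contains the proofs. In Section~\ref{laws} we use these theorems to classify linear inequalities.

\section{Preliminaries}

See Li and Vit\'anyi~\cite{LV} for background. Strings are binary. Logarithms are to base two, and inside error terms $\log z$ stands for $\log(z+2)$.

As in~\cite{FF}, $p(x)$ abbreviates $U(1^{|p|}0px)$, and $C(x)$ is the least $|p|$ with $U(p)=x$. We make the usual assumption that data can be hardwired at constant overhead: for every partial computable $V$ and every string $y$, some program $p$ of length at most $|y|+O_V(1)$ has $p(x)=V(y,x)$ whenever the right side is defined. In particular, any fixed algorithm can be run on $U$ by putting a fixed prefix before its input. This gives the program ``Print $x$.'' We assume that $U$ writes at most one output symbol per step.

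For a program $q$, let $T_q(n)$ be the longest running time among the computations $q(z)$ and $U(q(z))$ with $|z|\le n$, or $\infty$ if one of them diverges. Then $T_q$ is nondecreasing, and the relation $T_q(n)\le t$ is decidable. If $q$ is a compression function solving $(x,\ell)$, then $T_q$ is finite everywhere and
\begin{equation}\label{time}
T_q(|x|)\ge t(x,\ell).
\end{equation}
Running two compression functions and keeping the shorter output gives
\begin{equation}\label{obvious}
\CC(X)\le\CC(X\cup Y)\le\CC(X)+\CC(Y)+O(\log\CC(X)).
\end{equation}

Let $\BB(m)$ be the longest running time of a halting program of length at most $m$, or $0$ if there is none. Let $\bb(t)$ be the least $m$ with $\BB(m)\ge t$. If a fixed algorithm computes $t$ from a string $y$, then $\bb(t)\le|y|+O(1)$, since it can go on to print $t$ zeros. Taking for $y$ a slowest halting program shows that $\BB(m+c)>\BB(m)$ for some constant $c$ and all $m$.

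For $0\le\alpha<1$, let $\alpha\uh i$ denote the first $i$ bits of $\alpha$, and also the number $\lfloor2^i\alpha\rfloor/2^i$. We use two facts about Chaitin's irrational number $\Omega\in(0,1)$~\cite{Chaitin,LV}. It is the limit of a computable sequence of rationals $0\le\Omega_0\le\Omega_1\le\cdots$, and $C(\Omega\uh i)\ge i-O(\log i)$.

The \emph{settling time} $\st(i)$ is the least $t$ with $\Omega_t\ge\Omega\uh i$. It can be computed from $\Omega\uh i$, and $\Omega_t\uh i=\Omega\uh i$ for all $t\ge\st(i)$. Define $\omega(t)$ by
\[ \st(\omega(t))\le t<\st(\omega(t)+1). \]
The following lemma is well known; see~\cite{Andreev} for sharper comparisons.

\begin{lemma}\label{clock}
$\omega(t)=\bb(t)\pm O(\log\bb(t))$.
\end{lemma}

{\bf Proof:} Let $i=\omega(t)$ and $b=\bb(t)$. From $\Omega\uh(i+1)$ we compute a number exceeding $t$, so $b\le i+O(1)$. From $i$ and a slowest halting program of length at most $b$ we compute $\Omega_{\BB(b)}\uh i=\Omega\uh i$, so $i\le b+O(\log i)$. \qed

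\section{Proof of the Main Results}\label{proofs}

\subsection{The Interval Formula}

{\bf Proof of Theorem~\ref{formula}:}

Let the tasks be $(x_s,\ell_s)$ for $1\le s\le r$, and put $t_s=t(x_s,\ell_s)$. Let $L$ be the largest of the numbers $\bb(|x_s|)$ and $\bb(t_s)$. We first prove the formula with error $O(r\log L)$.

Put $a_s=\omega(|x_s|)$ and $b_s=\omega(t_s)$. The list of these endpoints has a self-delimiting description of length $O(r\log L)$. Consider the sets of integers
\[ Z^+=\bigcup_s\,(a_s,\,b_s+1],\qquad Z^-=\bigcup_s\,(a_s+1,\,b_s]. \]
By Lemma~\ref{clock}, both have size within $O(r\log L)$ of $|\bigcup_s\Int(x_s,\ell_s)|$.

\medskip
{\bf Upper bound.} Hardwire the endpoints and the bits of $\Omega$ at the positions in $Z^+$. Let $\theta_s$ be the sum of $2^{-i}$ over the $i\in(a_s,b_s+1]$ at which $\Omega$ has a one. For any $j$, define $T(j)$ as the least $t$ such that
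\[ \Omega_t\ge(\Omega_j\uh a_s)+\theta_s\quad\text{for all } s. \]
The right side is at most $\Omega\uh\max(a_s,b_s+1)$, which is less than $\Omega$. So $T$ is total, and we can compute it from the hardwired data. For $j=|x_s|$ the right side equals $\Omega\uh\max(a_s,b_s+1)$, so $T(|x_s|)\ge\st(b_s+1)>t_s$.

On input $z$, consider ``Print $z$'' and all shorter programs that print $z$ within $T(|z|)$ steps, and output a shortest one. This is the search used in~\cite{FF}, with a time bound that depends on the input. It is a compression function that solves every task in $X$, and its size is at most $|Z^+|+O(r\log L)$.

\medskip
{\bf Lower bound.} Let $q$ be a compression function solving every task in $X$, and let $b=\max_s b_s$. We describe $\Omega\uh b$ by the endpoints, its bits outside $Z^-$, and $q$.

Suppose we have recovered $\Omega\uh i$ for some $i<b$. If $i+1\notin Z^-$, the next bit is in the description. Otherwise $a_s+1\le i<b_s$ for some $s$. Then $\st(i)>|x_s|$, and (\ref{time}) gives
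\[ T_q(\st(i))\ge t_s\ge\st(b_s)\ge\st(i+1). \]
We compute $t=T_q(\st(i))$ and read the next bit from $\Omega_t$. Hence
\[ b-O(\log b)\le C(\Omega\uh b)\le b-|Z^-|+|q|+O(r\log L), \]
and $|q|\ge|Z^-|-O(r\log L)$.

\medskip
It remains to bound $L$. If $L>\bb(n)$, then $L=\bb(t_s)$ for some $s$. The lower bound for that one task gives $L-\bb(n)\le\CC(X)+O(\log L)$. In either case $L\le2(\CC(X)+\bb(n))+O(1)$. \qed

Every interval occurs, up to logarithmic terms. We use the hard string of~\cite{FF}, at a suitable length.

\begin{lemma}\label{occur}
For all large $b$ and all $0\le a\le b$ there is an $x$ with $C(x)<|x|$ such that, whenever $C(x)\le\ell<|x|$,
\[ \bb(|x|)=a\pm O(\log b)\quad\text{and}\quad\bb(t(x,\ell))=b\pm O(\log b). \]
\end{lemma}

{\bf Proof:} Let $n=\max(\BB(a),2b)$. Since $\bb(\BB(a))=a\pm O(1)$ and $\bb(2b)=O(\log b)$, we have $\bb(n)=a\pm O(\log b)$. Let $x$ be the first string of length $n$ that no program shorter than $n$ prints within $\BB(b)$ steps. We can compute $x$ from $a$, $b$ and a slowest halting program of length at most $b$, so $C(x)\le b+O(\log b)<n$. Finally, $\BB(b)<t(x,\ell)\le\BB(C(x))$. \qed

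{\bf Proof of Corollary~\ref{merge}:} Apply Lemma~\ref{occur} with $(a,b)=((s-1)m,sm)$ for $s=1,\dots,r$. Then apply Theorem~\ref{formula} to each optimal compression task separately, and to the shortening tasks together. \qed

\subsection{A Walk Through a Tree}

Theorems~\ref{three} and~\ref{universal} share one construction. It is a game argument in the style of~\cite{MMSV}. As in~\cite{Shen}, our programs wait for rival programs to halt, at the risk of waiting forever. We organize the waiting by a tree of subsets, an idea suggested by the recursion for Muller games~\cite{Zielonka}.

Informally, each of our candidate compressors is named by a token. Each node of the tree produces a string, and the tokens listed at that node wait for this string to be chosen. Rivals that do not wait fail to compress it. We need a few nodes at which our chosen tokens wait and the small rivals do not.

Fix $k$. A \emph{specification} consists of
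\begin{itemize}
\item integers $M\ge r\ge1$ and a power of two $d$ with $32\le d\le2^{2M}$,
\item a nonempty family $\mathcal J$ of nonempty subsets of $[k]$, with an integer $0\le f(J)\le M$ for each $J\in\mathcal J$, and
\item an integer $0\le g(I)\le M$ for each nonempty $I\subseteq[k]$.
\end{itemize}
It can be described in $O(\log M)$ bits. The $f(J)$ will be our upper bounds and the $g(I)$ our lower bounds.

Take disjoint sets $A_J$ of $2^{f(J)}$ \emph{tokens}, for $J\in\mathcal J$, and let $A$ be their union. The tree has depth $d$. For every $\sigma\subseteq A$, each internal node has one \emph{early} child and one \emph{late} child with \emph{block} $\sigma$. Order the children with all early ones before all late ones. A node is \emph{left of} a leaf $v$ if depth-first search finishes it before reaching $v$.

A \emph{plan} at a leaf $v$ consists of tokens $\tau_J\in A_J$ for $J\in\mathcal J$, and sets $W_1,\dots,W_k$ of at most $r$ nodes each, such that
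\begin{enumerate}
\item no $\tau_J$ lies in a block on the path to $v$, including the block of $v$,
\item all nodes in the $W_i$ are left of $v$, and
\item if $i\in J$, then $\tau_J$ lies in the block of every node of $W_i$.
\end{enumerate}

Let $Q$ be the set of programs of length less than $M$. A \emph{catching relation} says which nodes catch which programs in $Q$, subject to one rule: a program caught by a node is caught by all its ancestors. A node \emph{misses} the programs it does not catch. A plan \emph{defeats} $q$ if, for every nonempty $I$ with $|q|<g(I)$, some node in $\bigcup_{i\in I}W_i$ catches $q$.

Call a specification \emph{good} if, for every catching relation, there is a leaf $v$ and a plan at $v$ that defeats all programs caught by $v$. This is a finite combinatorial condition.

\begin{lemma}\label{walk}
For every good specification with $M$ large enough, there are sets $X_1,\dots,X_k$ of at most $r$ shortening tasks each such that
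\begin{enumerate}
\item $\CC(X_I)\ge g(I)$ for all nonempty $I$,
\item $\CC(X_J)\le f(J)+O(\log M)$ for all $J\in\mathcal J$, and
\item $\log\bb(|x|)=O(M)$ for every string $x$ involved.
\end{enumerate}
\end{lemma}

{\bf Proof:} Walk through the tree depth first, keeping a clock. The clock starts at $2^M$ plus the number of nodes, and ticks at every move. Let $n_w$ be the time when the walk first enters node $w$, and $e_w$ the time when it finishes $w$, if it ever does. A finished node $w$ catches $q\in Q$ if $T_q(n_w)\le e_w$.

At a leaf $v$ the walk waits while the clock ticks. It finishes $v$ at the first time $t\ge n_v$ when no plan at $v$ defeats all of
\[ \{\,q\in Q: T_q(n_v)\le t\,\}. \]
There are finitely many plans at $v$, and their nodes are already finished. So the walk is computable from the specification.

Suppose the walk finishes the whole tree. An ancestor is entered earlier and finished later than its descendants, so we have defined a catching relation. By goodness, some leaf $v$ has a plan that defeats every $q\in Q$ with $T_q(n_v)\le e_v$. This contradicts the finishing of $v$ at time $e_v$.

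So the walk waits forever at some leaf $v$. For large $t$ the displayed set contains every compression function in $Q$, and hence some plan at $v$ defeats them all. Fix such a plan.

For a finished node $w$, let $x_w$ be the first string of length $n_w$ that no program shorter than $n_w$ prints within $e_w$ steps. We can compute $x_w$ by running the walk. The specification and the path to $w$, after a fixed prefix, thus form a program $p_w$ for $x_w$, with
\[ |p_w|\le O(\log M)+d(|A|+1)<n_w. \]
The last inequality holds for large $M$ because the tree has $2^{d(|A|+1)}$ leaves. Let $X_i$ consist of the shortening tasks for the strings $x_w$ with $w\in W_i$.

For item 1, let $q$ be a compression function with $|q|<g(I)$. Some $w\in\bigcup_{i\in I}W_i$ catches $q$. Then the program $q(x_w)$ prints $x_w$ within $e_w$ steps, so it is not shorter than $x_w$.

For item 2, hardwire the specification, $J$ and $\tau_J$, and do the following on input $z$:
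\begin{itemize}
\item Run the walk until the clock passes $|z|$.
\item If a node $w$ has $n_w=|z|$ and has $\tau_J$ in its block, continue until $w$ is finished, and output $p_w$ if $z=x_w$.
\item In all other cases output ``Print $z$.''
\end{itemize}
The only nodes that are entered and never finished lie on the path to $v$, and their blocks omit $\tau_J$. So this is a compression function. It has size at most $f(J)+O(\log M)$ and solves every task in $X_J$.

For item 3, note that $\bb(n_w)\le|p_w|\le2^{O(M)}$. \qed

To prove that a specification is good we choose the leaf at random. Fix a catching relation and a distribution $D$ on subsets of $A$. At each level, independently, draw a block from $D$ and toss a fair coin to decide between the early and the late child. This gives a path $u_0,\dots,u_d=v$.

Call $j$ a \emph{late level} if $u_{j+1}$ is a late child. Let $w(j,\sigma)$ be the early child of $u_j$ with block $\sigma$. It is left of $v$ when $j$ is late. Put
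\[ \varepsilon=8(M+3)/d. \]
Call $v$ \emph{typical} if it has a late level and every $q$ caught by $v$ satisfies
\[ \Pr_{j,\sigma}[\,w(j,\sigma)\text{ misses }q\,]\le\varepsilon, \]
where $j$ is a uniform late level and $\sigma$ is drawn independently from $D$.

\begin{lemma}\label{typical}
The random leaf is typical with probability at least $3/4$.
\end{lemma}

{\bf Proof:} Fix $q\in Q$. Let $\pi_j=\Pr_{\sigma\sim D}[w(j,\sigma)\text{ misses }q]$, which is determined by $u_j$. Let $Z_j=\exp(\frac12\sum_{i<j}\pi_i)$ if $u_j$ catches $q$, and $Z_j=0$ otherwise.

If $u_j$ misses $q$, so does $u_{j+1}$. In any case, given $u_j$, the next node misses $q$ with probability at least $\pi_j/2$. Therefore
\[ \mathbb E[Z_{j+1}\mid u_j]\le Z_j\,e^{\pi_j/2}(1-\pi_j/2)\le Z_j, \]
and $\mathbb E[Z_d]\le1$. By Markov's inequality, the probability that $v$ catches $q$ and $\sum_{j<d}\pi_j>2(M+3)$ is at most $e^{-M-3}$. Summed over $Q$, this is less than $1/8$.

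By Chebyshev's inequality, there are fewer than $d/4$ late levels with probability at most $4/d\le1/8$. Outside these two events, for every $q$ caught by $v$, the average of $\pi_j$ over the late levels is at most $\varepsilon$. \qed

\subsection{Choosing the Plans}

{\bf Proof of Theorem~\ref{three}:}

Take $k=3$, $M=2m$, $r=1$ and $d=2^{m-3}$. Let $\mathcal J=\{\{1,2\},\{2,3\}\}$, with $f(J)=m$ for both sets. Put $s=\lfloor\log(1/\varepsilon)\rfloor=m-O(\log m)$. Let $g(\{i\})=s-3$ for each $i$, let $g(\{1,3\})=2s-3$, and let $g$ be zero elsewhere. We show that this specification is good.

Let $D$ pick one uniform token from $A_{\{1,2\}}$ and, independently, one from $A_{\{2,3\}}$. Given a catching relation, fix a typical leaf $v$. Choose $a,a'\in A_{\{1,2\}}$, $c,c'\in A_{\{2,3\}}$ and late levels $j_1,j_2,j_3$, all uniformly and independently. Set
\[ w_1=w(j_1,\{a,c'\}),\qquad w_2=w(j_2,\{a,c\}),\qquad w_3=w(j_3,\{a',c\}). \]
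The path to $v$ uses at most an eighth of the tokens of each kind. So the tokens $a,c$ and the sets $W_i=\{w_i\}$ fail to form a plan with probability at most $1/4$.

Let $q$ be caught by $v$. Each $w_i$ misses $q$ with probability at most $\varepsilon\le2^{-s}$. Since $w_1$ and $w_3$ are independent, both miss $q$ with probability at most $2^{-2s}$. There are fewer than $2^{g(I)}$ programs shorter than $g(I)$, so each of the four sets $I$ with $g(I)>0$ causes a failure with probability at most $1/8$. As $1/4+4/8<1$, some plan defeats all programs caught by $v$.

Now apply Lemma~\ref{walk}. Each $X_i$ contains exactly one task, since $\CC(X_i)\ge s-3$ and $\CC(\emptyset)=O(1)$. Call the strings $x,y,z$. The bounds not given directly by the lemma follow from~(\ref{obvious}). \qed

\bigskip
{\bf Proof of Theorem~\ref{universal}:}

We may assume that $r\le m$ and that $m$ is large; for bounded $m$, empty sets will do. Let $M=m$, and let $\mathcal J$ contain all nonempty subsets of $[k]$. Let $d$ be the least power of two exceeding $16(m+3)2^{(m+k)/r}$. Then $32\le d\le2^{2m}$ and
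\begin{equation}\label{samples}
(2\varepsilon)^r<2^{-m-k}.
\end{equation}
Put
\[ \kappa=2^{k-1},\qquad \rho=\frac1{2^{k+2}d},\qquad h=\kappa d^2\rho^{-\kappa},\qquad \Delta=k\log h+k^2+k+2, \]
and let $g(I)=\max(0,f(I)-\Delta)$. We have $\Delta=O(\log d)=O(m/r+\log m)$. By Lemma~\ref{walk} it suffices to show that this specification is good.

Fix a catching relation, and let $D$ include each token independently with probability $\rho$. We will add our chosen tokens to random blocks. The main point is that each rival can exploit only a few tokens.

\medskip
{\bf Step 1: The tokens a rival can exploit.} Let $v$ be a typical leaf and let $q$ be caught by $v$. Call a set $S$ of $\kappa$ tokens \emph{bad for $q$} if
\[ \Pr_{j,\sigma}[\,w(j,\sigma\cup S)\text{ misses }q\,]>2\varepsilon. \]
Suppose $B_1,\dots,B_N$ are pairwise disjoint and bad for $q$. Let $F$ be the indicator that $w(j,\sigma)$ misses $q$, and let
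\[ Y=\frac1N\sum_{l=1}^N\rho^{-\kappa}\,\mathbf 1[B_l\subseteq\sigma]. \]
The summands are independent, so $Y$ has mean $1$ and variance at most $\rho^{-\kappa}/N$. Conditioning $\sigma$ on containing $B_l$ gives the distribution of $\sigma\cup B_l$, so $\mathbb E[FY]>2\varepsilon$. Typicality gives $\mathbb E[F]\le\varepsilon$. By Cauchy--Schwarz,
\[ 1/d\le\varepsilon<\mathbb E[F(Y-1)]\le\sqrt{\rho^{-\kappa}/N}, \]
so $N<d^2\rho^{-\kappa}$. Let $H_q$ be the union of a maximal disjoint family of bad sets. Then $|H_q|\le h$, and $H_q$ meets every set that is bad for $q$.

\medskip
{\bf Step 2: Choosing the leaf and the tokens.} Draw $v$ at random as above. Draw each $\tau_J$ uniformly from $A_J$, independently of $v$ and of the other tokens. Let $S_i=\{\tau_J:i\in J\}$, a set of $\kappa$ tokens. We want to avoid three events:
\begin{enumerate}
\item[(a)] $v$ is not typical;
\item[(b)] some $\tau_J$ lies in a block on the path to $v$;
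\item[(c)] $v$ is typical, and for some nonempty $I$ and some $q$ caught by $v$ with $|q|<g(I)$, every $S_i$ with $i\in I$ is bad for $q$.
\end{enumerate}
Event (a) has probability at most $1/4$ by Lemma~\ref{typical}. Event (b) has probability at most $2^kd\rho=1/4$.

For (c), fix $v$, $I$ and $q$. If all these $S_i$ are bad, then for each $i\in I$ there is a set $J_i\ni i$ with $\tau_{J_i}\in H_q$. There are at most $2^{k^2}$ ways to choose the $J_i$. For each choice, the distinct sets among them cover $I$, so their $f$-values add up to at least $f(I)$. This is where we use monotonicity and subadditivity. Their tokens therefore all lie in $H_q$ with probability at most $h^k2^{-f(I)}$.

For each $I$ there are fewer than $2^{f(I)-\Delta}$ programs to consider. So (c) has probability at most $2^{k+k^2}h^k2^{-\Delta}=1/4$. Fix a leaf and tokens that avoid all three events.

\medskip
{\bf Step 3: Choosing the nodes.} Let $W_i$ consist of $r$ independent samples $w(j,\sigma\cup S_i)$, with $j$ a uniform late level and $\sigma\sim D$. Every outcome is a plan at $v$.

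Suppose $v$ catches $q$ and $|q|<g(I)$. Some $S_i$ with $i\in I$ is not bad for $q$, and all nodes of that $W_i$ miss $q$ with probability at most $(2\varepsilon)^r$. There are fewer than $2^{m+k}$ pairs $(q,I)$. By (\ref{samples}), some outcome defeats every program caught by $v$. \qed

\section{Linear Inequalities for Compression Complexity}\label{laws}

We can now say which linear laws joint compression complexity obeys. Fix $k$ and a real coefficient $\lambda_I$ for each nonempty $I\subseteq[k]$. Given finite sets of tasks $X_1,\dots,X_k$, let $m=\CC(X_{[k]})$, and let $n$ be the greatest length of a string involved, or $0$ if there is none.

\begin{definition}\rm
The inequality $\lambda$ \emph{holds with error $e(m,n)$} if for every $r$ there is a constant $c$ such that
\[ \sum_I\lambda_I\,\CC(X_I)\ge-c\,e(m,n) \]
whenever each $X_i$ has at most $r$ tasks.
\end{definition}

\begin{theorem}\label{dichotomy}
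Let $\eta(n)\ge0$ be any function that is $o(\log\bb(n))$, for example zero.
\begin{enumerate}
\item The inequality $\lambda$ holds with error $\log m+\log\bb(n)$ if and only if $\sum_I\lambda_I|\bigcup_{i\in I}B_i|\ge0$ for all finite sets $B_1,\dots,B_k$.
\item The inequality $\lambda$ holds with error $\log m+\eta(n)$ if and only if $\sum_I\lambda_If(I)\ge0$ for all monotone subadditive $f$.
\end{enumerate}
\end{theorem}

{\bf Proof:} For the ``if'' direction of item 1, let $B_i$ be the union of the intervals of the tasks in $X_i$, and apply Theorem~\ref{formula}.

For the converse, group the elements of $\bigcup_iB_i$ according to which $B_i$ contain them. We see that it suffices to show $\sum_{I:\,I\cap S\ne\emptyset}\lambda_I\ge0$ for every nonempty $S\subseteq[k]$. Take the string of Lemma~\ref{occur} with $a=0$. Let $X_i$ consist of its shortening task if $i\in S$, and be empty otherwise. By Theorem~\ref{formula},
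\[ \sum_I\lambda_I\,\CC(X_I)=b\sum_{I:\,I\cap S\ne\emptyset}\lambda_I\pm O(\log b). \]
The permitted error is $O(\log b)$, so the claim follows as $b\to\infty$.

For the ``if'' direction of item 2, put $f(\emptyset)=0$ and $f(I)=\CC(X_I)+\lceil c\log(m+2)\rceil$ for nonempty $I$. By (\ref{obvious}), this $f$ is monotone subadditive when the constant $c$ is large enough.

For the converse, suppose $\sum_I\lambda_If(I)=-\delta<0$ for some monotone subadditive $f$. Apply Theorem~\ref{universal} to the multiple $sf$. The resulting sets satisfy
\[ \sum_I\lambda_I\,\CC(X_I)\le-\delta s+O(s/r+\log s). \]
Fix $r$ so large that this is at most $-\delta s/2$ for all large $s$. Since $m=O(s)$ and $\log\bb(n)=O(s)$, the permitted error is $o(s)$, and the inequality fails. \qed

Sizes of unions are entropies of tuples of independent fair bits. So at the first precision $\CC$ satisfies every linear inequality that Kolmogorov complexity does~\cite{HRSV}. It also satisfies others, such as nonnegativity of the mutual information of three objects. At the second precision it does not even satisfy submodularity.

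\section{Future Directions}

Theorem~\ref{universal} says nothing when $r=1$. Which set functions arise, up to $O(\log m)$, when every $X_i$ is a single task? Theorem~\ref{three} shows that they need not be submodular, but we do not have a characterization.

The tasks in Theorems~\ref{three} and~\ref{universal} ask only for shortening, and the programs our compressors produce need not be the shortest ones. Do these theorems hold for optimal compression, on every universal machine?

Finally, our constructions rely on computations of busy beaver length. Is there an analogue of the interval formula for compressors with bounded time or space?

\begin{thebibliography}{MMSV10}

\bibitem[ABST17]{ABST}
L.~Antunes, B.~Bauwens, A.~Souto, and A.~Teixeira.
Sophistication vs logical depth.
\emph{Theory of Computing Systems}, 60, 2017. arXiv:1304.8046.

\bibitem[AF09]{AF}
L.~Antunes and L.~Fortnow.
Sophistication revisited.
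\emph{Theory of Computing Systems}, 45:150--161, 2009.

\bibitem[And17]{Andreev}
M.~Andreev.
Busy beavers and Kolmogorov complexity.
arXiv:1703.05170, 2017.

\bibitem[B\'ed20]{Bedard}
C.~A. B\'edard.
Relativity of depth and sophistication.
arXiv:2002.06709, 2020.

\bibitem[Cha75]{Chaitin}
G.~Chaitin.
A theory of program size formally identical to information theory.
\emph{Journal of the ACM}, 22:329--340, 1975.

\bibitem[FF17]{FF}
S.~Fenner and L.~Fortnow.
Compression complexity.
arXiv preprint, February 2017.

\bibitem[HRSV00]{HRSV}
D.~Hammer, A.~Romashchenko, A.~Shen, and N.~Vereshchagin.
Inequalities for Shannon entropy and Kolmogorov complexity.
\emph{Journal of Computer and System Sciences}, 60:442--464, 2000.

\bibitem[LV08]{LV}
M.~Li and P.~Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, third edition, 2008.

\bibitem[MMSV10]{MMSV}
An.~Muchnik, I.~Mezhirov, A.~Shen, and N.~Vereshchagin.
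Game interpretation of Kolmogorov complexity.
arXiv:1003.4712, 2010.

\bibitem[She20]{Shen}
A.~Shen.
Complexity of majorants.
arXiv:2004.02844, 2020.

\bibitem[Zie98]{Zielonka}
W.~Zielonka.
Infinite games on finitely coloured graphs with applications to automata on infinite trees.
\emph{Theoretical Computer Science}, 200:135--183, 1998.

\end{thebibliography}

\end{document}
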